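# Split equality problems for quasi-nonexpansive multi-valued mappings: a short proof of a corrected convergence theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wu, Chen and Shi proposed a cyclic algorithm for the multiple-sets split equality problem (MSSEP), which contains the split equality problem (SEP). We give one short, self-contained convergence proof for both. We assume that a solution exists, that the mappings are quasi-nonexpansive, demi-closed at the origin and single-valued at the solutions, and that the parameters satisfy the original restrictions. The iterates then converge weakly to a solution, and each coordinate converges strongly if one of its mappings is semi-compact. The original statements omit single-valuedness at the solutions and, for the MSSEP, demi-closedness. Examples show that each omission makes them false for arbitrary runs of the algorithm. If single-valuedness is dropped and the solution set is closed and convex, we show that a suitably chosen run still converges.

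**Keywords:** split equality problem; multi-valued mapping; Fejér monotonicity; endpoint condition

## 1 Introduction and preliminaries

All Hilbert spaces in this paper are real, and $\rightharpoonup$ denotes weak convergence. For a Hilbert space $X$, we write $CB(X)$ for its nonempty closed bounded subsets, $d(x,K)$ for the distance from a point to a set, and
$$\tilde H(K,L)=\max\Big\{\sup_{x\in K}d(x,L),\ \sup_{y\in L}d(y,K)\Big\}$$
for the Hausdorff distance.

**Definition 1.1** The fixed point set of $R:X\to CB(X)$ is $\operatorname{Fix}(R)=\{z: z\in Rz\}$. We call $R$ *quasi-nonexpansive* if $\operatorname{Fix}(R)\neq\emptyset$ and $\tilde H(Rx,Rz)\le\|x-z\|$ for all $x\in X$ and $z\in\operatorname{Fix}(R)$.

The split feasibility problem of Censor and Elfving [1] asks for $x\in C$ with $Ax\in Q$, and its multiple-sets version appears in [2]. Moudafi [3] considered the more symmetric SEP, in which one seeks $x\in C$ and $y\in Q$ with $Ax=By$. Wu, Chen and Shi [4] took $C$ and $Q$ to be common fixed point sets of multi-valued mappings, as follows.

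Let $A:H_1\to H_3$ and $B:H_2\to H_3$ be bounded linear operators between Hilbert spaces, and let $R_i^j:H_i\to CB(H_i)$ for $i=1,2$ and $j=1,\dots,N$. On the Hilbert space $H=H_1\times H_2$ put
$$G(x,y)=Ax-By,\qquad R^j(x,y)=R_1^jx\times R_2^jy .$$
The MSSEP is to find a point of
$$\Gamma=\{p\in H:\ Gp=0,\ \ p\in R^jp\ \text{ for } j=1,\dots,N\}. \tag{1.1}$$
The SEP is the case $N=1$. As in [4], we assume throughout that $\Gamma\ne\emptyset$.

The main results of [4], Theorems 2.3 and 3.4 there, assert that Algorithm 2.1 below converges weakly to a point of $\Gamma$, and strongly under semi-compactness. Their proofs use two hypotheses missing from the statements. The first is the *endpoint condition*
$$R^jp=\{p\}\qquad(p\in\Gamma,\ j=1,\dots,N), \tag{1.2}$$
which is automatic for single-valued mappings and is familiar from multi-valued Mann iteration [5]. The second is demi-closedness, which is stated for the SEP but not for the MSSEP. For arbitrary runs of the algorithm the printed theorems are false (Examples 3.1 and 3.2), so we restore these two hypotheses and add no others. The proof of [4, Theorem 3.4] also applies the inequality of Definition 1.1 to two iterates, neither of which need be a fixed point. Our proof avoids that step.

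The method of Fejér monotone sequences goes back to work such as [6, 7]. The closest short argument we know of is that of Wang and Cui [8], who proved weak convergence of a cyclic algorithm for single-valued mappings without assuming continuity. Cegielski [9] and Cegielski, Reich and Zalas [10] obtain single-valued results of this kind by showing that strong quasi-nonexpansiveness and demi-closedness survive the operations from which an algorithm is built.

Our purpose is to prove the corrected theorems with as little as possible. We look at the iterates once per cycle and at the mappings one coordinate at a time. A single subsequence then serves all $2N$ mappings, and the same limit relations give both weak and strong convergence. We need no projections, averaged operators, Browder demi-closedness principle, composition rules, summability of increments, or separate treatment of $N=1$. Apart from Hilbert space algebra, Section 2 uses only that bounded sequences have weakly convergent subsequences.

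The gain lies in these omissions, and we claim no new convergence principle. Lemma 2.2 is the basic estimate of [4], reproved with the correct hypothesis and constant. The argument for uniqueness of the cluster point is Opial's [6], and sampling at equally spaced indices also occurs in [10, Lemma 2.12].

We need two more notions.

**Definition 1.2** A mapping $R:X\to CB(X)$ is

1. *demi-closed at the origin* if $a_k\rightharpoonup a$ and $d(a_k,Ra_k)\to0$ imply $a\in Ra$;
2. *semi-compact* if every bounded sequence with $d(a_k,Ra_k)\to0$ has a strongly convergent subsequence.

## 2 Iterative algorithm for SEP and MSSEP

This section contains the whole proof. The spectral radius of $G^*G$ is $\|G\|^2$, so the step sizes below are those of [4].

**Algorithm 2.1** ([4]) Fix $\gamma>0$ with $\gamma\|G\|^2<2$, and numbers $\alpha_n\in(0,1)$ with $0<\liminf\alpha_n\le\limsup\alpha_n<1$. Put $j(n)=(n\bmod N)+1$. From any $w_0\in H$, define $w_n=(x_n,y_n)$ by
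$$u_n=w_n-\gamma G^*Gw_n,\qquad v_n\in R^{j(n)}u_n,\qquad w_{n+1}=\alpha_nu_n+(1-\alpha_n)v_n. \tag{2.1}$$
A *run* is the sequence obtained from any choice of the points $v_n$.

Write $c=\gamma(2-\gamma\|G\|^2)>0$.

**Lemma 2.2** *If all $R_i^j$ are quasi-nonexpansive and (1.2) holds, then every run satisfies*
$$\|w_{n+1}-p\|^2+c\|Gw_n\|^2+\alpha_n(1-\alpha_n)\|u_n-v_n\|^2\le\|w_n-p\|^2\qquad(p\in\Gamma). \tag{2.2}$$

*Proof* Expanding the squares and using $Gp=0$, we have
$$\|u_n-p\|^2=\|w_n-p\|^2-2\gamma\|Gw_n\|^2+\gamma^2\|G^*Gw_n\|^2\le\|w_n-p\|^2-c\|Gw_n\|^2, \tag{2.3}$$
$$\|w_{n+1}-p\|^2=\alpha_n\|u_n-p\|^2+(1-\alpha_n)\|v_n-p\|^2-\alpha_n(1-\alpha_n)\|u_n-v_n\|^2. \tag{2.4}$$
If $R$ is quasi-nonexpansive, $Rz=\{z\}$ and $b\in Ra$, then $\|b-z\|\le\tilde H(Ra,Rz)\le\|a-z\|$. Applied in both coordinates, this gives $\|v_n-p\|\le\|u_n-p\|$. Insert this and (2.3) into (2.4). □

**Theorem 2.3** *Let all $R_i^j$ be quasi-nonexpansive and demi-closed at the origin, let $\Gamma\neq\emptyset$, and assume (1.2). Then every run of Algorithm 2.1 converges weakly to a point $(x^*,y^*)\in\Gamma$. If some $R_1^j$ is semi-compact, then $x_n\to x^*$ strongly. If some $R_2^j$ is semi-compact, then $y_n\to y^*$ strongly.*

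*Proof* By (2.2) and the bounds on $\alpha_n$,
$$\lim_n\|w_n-p\|\ \text{ exists for all } p\in\Gamma,\qquad Gw_n\to0,\qquad u_n-v_n\to0. \tag{2.5}$$
So the half-steps $u_n-w_n=-\gamma G^*Gw_n$ and $w_{n+1}-u_n=(1-\alpha_n)(v_n-u_n)$ tend to $0$. Let $z_k=w_{kN}$ be the start of the $k$th cycle, and let $u_k^j=u_{kN+j-1}$ be the point of that cycle at which $R^j$ is evaluated. A cycle has $2N$ half-steps, so for $j=1,\dots,N$, as $k\to\infty$,
$$w_{kN+j-1}-z_k\to0,\qquad u_k^j-z_k\to0,\qquad d(u_k^j,R^ju_k^j)\to0. \tag{2.6}$$
The last relation holds in each coordinate as well, because $R^ju_k^j$ is a product set.

The bounded sequence $\{z_k\}$ has a subsequence converging weakly to some $q=(x^*,y^*)$. Along the same indices, $u_k^j\rightharpoonup q$ for every $j$, so demi-closedness in each coordinate gives $q\in R^jq$. Also $Gq=0$, since $Gz_k\to0$ and $G$ is weakly continuous. Thus $q\in\Gamma$.

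Any other weak cluster point $q'$ of $\{z_k\}$ lies in $\Gamma$ for the same reason. By (2.5), the sequence
$$2\langle z_k,q-q'\rangle=\|z_k-q'\|^2-\|z_k-q\|^2+\|q\|^2-\|q'\|^2$$
converges. Its limits along the two subsequences give $\langle q,q-q'\rangle=\langle q',q-q'\rangle$, that is, $q'=q$. Hence $z_k\rightharpoonup q$, and $w_n\rightharpoonup q$ by (2.6).

If $R_1^j$ is semi-compact, every subsequence of the first coordinates of $\{u_k^j\}_k$ has a strongly convergent subsequence, whose limit must be the weak limit $x^*$. So these coordinates converge strongly to $x^*$, and by (2.6) so does $\{x_n\}$. The second coordinate is treated in the same way. □

The case $N=1$ is the corrected Theorem 2.3 of [4], and the general case is the corrected Theorem 3.4. Our strong convergence statement is slightly more general, since [4] requires $R_1^j$ and $R_2^j$ to be semi-compact for the same $j$.

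## 3 Iterative algorithm without the restored hypotheses

Nothing in this section is needed for Theorem 2.3. We first show that neither restored hypothesis can be deleted. In both examples,
$$H_1=H_2=H_3=\mathbb R,\qquad A=B=I,\qquad R_i^j=R\ \text{ for all } i,j,\qquad \gamma=\alpha_n=\tfrac12 .$$
Then $\gamma\|G\|^2=1$, every mapping is semi-compact, and $u_n=w_n$ whenever $x_n=y_n$.

**Example 3.1** Let $Rx=[-1,1]$ for all $x$. This mapping is quasi-nonexpansive and demi-closed at the origin, and $\Gamma=\{(t,t):|t|\le1\}$ is closed and convex. Take $w_0=(\frac13,\frac13)$ and $v_n=(-1)^{n+1}(1,1)$. Then $w_n=(-1)^n(\frac13,\frac13)$, which does not converge. So both theorems of [4] fail for arbitrary runs without (1.2).

**Example 3.2** Let $Rx=\{0\}$ for $x\le1$ and $Rx=\{(x+1)/2\}$ for $x>1$. This mapping is single-valued and quasi-nonexpansive, and $\Gamma=\{(0,0)\}$. The only run from $w_0=(2,2)$ is $x_n=y_n=1+(3/4)^n$, and its limit $(1,1)$ is not in $\Gamma$. So demi-closedness cannot be omitted from [4, Theorem 3.4], however the points $v_n$ are chosen.

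**Remark 3.3** Condition (1.2) is exactly what is needed for the Fejér monotonicity of all runs, which [4] asserts in its Lemmas 2.2 and 3.3. Sufficiency is Lemma 2.2 above. Conversely, suppose that $p\in\Gamma$ and $v\in R^jp\setminus\{p\}$. Start at $w_0=p$ and choose $v_n=p$ until the first $n\ge1$ with $j(n)=j$, and then choose $v_n=v$. This gives $\|w_{n+1}-p\|>0=\|w_n-p\|$. Thus (1.2) excludes no problem for which those lemmas are true.

One could instead read the theorems of [4] as asserting that *some* run converges. Under that reading (1.2) is unnecessary, provided that $\Gamma$ is closed and convex, which is a standing assumption of [4]. Choosing the iterates with reference to one known fixed point is an idea of Sastry and Babu [11]. To handle all solutions at once, we combine the stochastic Fejér argument of Combettes and Pesquet [12] with the following case of the minimax theorem [13].

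*If $M$ is a nonempty convex set, $K$ is a nonempty weakly compact convex subset of a Hilbert space, and $f:M\times K\to\mathbb R$ is affine in each variable and weakly continuous in the second, then $\inf_M\max_K f=\max_K\inf_M f$.*

**Proposition 3.4** *Let all $R_i^j$ be quasi-nonexpansive and demi-closed at the origin, and let $\Gamma$ be nonempty, closed and convex. Then from every $w_0$ there is a run of Algorithm 2.1 for which the conclusions of Theorem 2.3 hold.*

*Proof* Fix $p_0\in\Gamma$ and put $K_n=\{p\in\Gamma:\|p-p_0\|\le n\}$. Given $u_n$, let $M$ be the set of finitely supported probability measures on $R^{j(n)}u_n$, and let
$$f(\mu,p)=\int\big(\|v-p\|^2-\|u_n-p\|^2\big)\,d\mu(v).$$
The terms $\|p\|^2$ cancel, so $f$ satisfies the hypotheses above on $M\times K_n$. For a quasi-nonexpansive $R$ and $z\in Rz$ we have $d(z,Ra)\le\tilde H(Rz,Ra)\le\|a-z\|$. Using this in both coordinates gives
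$$\inf_{\mu\in M} f(\mu,p)=d(p,R^{j(n)}u_n)^2-\|u_n-p\|^2\le0\qquad(p\in\Gamma).$$
Hence some $\mu\in M$ satisfies $f(\mu,\cdot)\le2^{-n}$ on $K_n$. Draw $v_n$ at random from this $\mu$. Each $w_n$ then takes only finitely many values.

Put $e_n=c\|Gw_n\|^2+\alpha_n(1-\alpha_n)\|u_n-v_n\|^2$. Relations (2.3) and (2.4) do not use (1.2). For $p\in\Gamma$ and $n\ge\|p-p_0\|$ they give
$$\mathbb E\big[\|w_{n+1}-p\|^2+e_n\ \big|\ v_0,\dots,v_{n-1}\big]\le\|w_n-p\|^2+2^{-n}.$$
Taking $p=p_0$ shows that $\sum_n\mathbb E\,e_n<\infty$, so $e_n\to0$ almost surely. For each $p\in\Gamma$, the sequence $\|w_n-p\|^2+2^{1-n}$ is a nonnegative supermartingale for $n\ge\|p-p_0\|$, so it converges almost surely.

The point $p_0$ and all possible values of the $w_n$ lie in a separable closed subspace $Y$ of $H$. Choose an outcome for which $e_n\to0$ and $\|w_n-p\|$ converges for all $p$ in a countable dense subset of $\Gamma\cap Y$. By the triangle inequality it converges for all $p\in\Gamma\cap Y$. So (2.5) holds with $\Gamma\cap Y$ in place of $\Gamma$. Every weak cluster point lies in $Y$, and therefore the proof of Theorem 2.3 applies unchanged from (2.5) onward. □

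This choice of $v_n$ depends on $\Gamma$, so Proposition 3.4 is only an existence statement.
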